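# Meeting Every Deadline in Mobile Edge Computing: Tight Server Bounds for Monotone and Work-Conserving Index Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an index policy for mobile edge computing (MEC), each user reports a scalar computed from its own task, and the $M$ highest-ranked users offload. Xu et al. proposed a Whittle index (WI) policy of this kind, together with the shorter slack time less remaining workload (STLW) rule for completing more tasks. We determine how far this approach can be improved under a worst-case criterion: the number of servers needed to meet every deadline whenever $m\ge2$ servers would suffice offline. Tasks last at most $T$ slots, none can be finished locally, and the number of users is large. For a fixed common offloading speedup and positive energy savings, the WI policy needs $\Theta(mT)$ servers, and the best policy obeying the STLW rule needs $\Theta(mT/\log T)$. A closed-form least-laxity index needs only $(1+o(1))(m-1)\ln T/\ln\ln T$ servers as $T\to\infty$, which improves the classical logarithmic bound for least laxity first. No monotone index does better, even in the leading constant. No deterministic work-conserving index saves more than a factor $3+o(1)$, even if it is an arbitrary function of the user, the clock and the task state.

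## I. Introduction

### A. Index Policies for Mobile Edge Computing

A base station (BS) with $M$ edge servers and $N\gg M$ users must decide in every slot which users may offload. Index policies make this decision cheap. Each user evaluates a function of its own task, and the BS sorts the results.

Xu et al. [1] modeled asynchronous offloading with deadlines as a restless bandit and gave a closed form for its Whittle index [2]. For applications in which completion matters most, they use a large penalty for unfinished work and reorder the users by the STLW rule. In their simulations, these policies complete more tasks than earliest deadline first (EDF) and least slack time (LST). Some tasks are still missed, which they attribute to the shortage of servers.

### B. How Many Servers Does an Index Policy Need?

A task can be missed because the servers are too few or because the ranking is poor. To separate the two causes, we consider only arrival sequences that $m$ servers could handle with hindsight. We then ask how many servers an index policy needs to meet all their deadlines.

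This leads to two questions. How far are the policies of [1] from the best index? How much is lost by using an index at all? For the second, examples against particular formulas are not enough. An index may oscillate with the state, or it may use the clock and the user identities to take turns. We construct arrival sequences that defeat such indices too.

### C. Contribution

Let $m\ge2$, let every task last at most $T$ slots and need at least one offloading slot, and put

$$\Lambda=\frac{(m-1)\ln T}{\ln\ln T}.$$

Table I lists our results. An index is *work-conserving* if tasks that still need a server outrank all others. It is *monotone* if it depends only on the user and the task state, and never drops while the task needs a server and can still be completed.

- We prove that every deterministic work-conserving index needs $(1/3-o(1))\Lambda$ servers. The index may depend on the user, the clock, the task state and the slots in which the task has been offloaded. Every monotone index needs $(1-o(1))\Lambda$ servers.
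- We prove that least laxity first, applied to the number of offloading slots that a task still needs, succeeds with $(1+o(1))\Lambda$ servers. This index belongs to both classes.
- For a fixed common speedup, we find the order of the requirement of the WI policy and of the STLW rule. The STLW lower bound holds even for offline schedules.

**Table I.** Servers needed to meet all deadlines, for sufficiently many users and $T\to\infty$. The first two rows assume a fixed common speedup, and the first assumes positive energy savings.

| Policy | Servers |
|---|---|
| WI policy of [1] | $\Theta(mT)$ |
| Best policy obeying the STLW rule | $\Theta(mT/\log T)$ |
| Best monotone index | $(1+o(1))\Lambda$ |
| Best work-conserving index | between $(1/3-o(1))\Lambda$ and $(1+o(1))\Lambda$ |

### D. Related Work

Yu, Xu and Tong [3] derived the Whittle index for deadline scheduling without local computation. They also gave a three-arm example in which no index policy is exactly optimal. That example does not show how the loss scales.

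Our criterion is the machine augmentation of Phillips, Stein, Torng and Wein [4]. They showed that least laxity first (LLF) [5] meets all deadlines on $O(m\log\Delta)$ machines, where $\Delta$ is the ratio of the largest to the smallest job size, and that no constant multiple of $m$ suffices for LLF. Theorem 1 lowers their upper bound to $O(m\log\Delta/\log\log\Delta)$ in slotted time.

Chen, Megow and Schewior [6] gave lower bounds for LLF and for deadline-ordered algorithms in terms of the number of jobs. We take from the LLF examples in [4], [6] the idea of nesting long jobs and draining their laxity with short ones. The threshold and decoupling arguments that extend it to arbitrary indices are new. We know of no earlier superconstant lower bound for either class of indices.

Schedulers that process all task states jointly can avoid any dependence on $T$. The augmentation factor was reduced to $O(\log m)$ in [7], to $O(\log m/\log\log m)$ in [8], and to $O(\log\log m)$ in [9]. A slotted version of the last result appears in [10]. Our lower bounds therefore separate both classes of index policies from general online policies by an unbounded factor, already for $m=2$. Our upper bound tracks the tasks that have spent a fixed fraction of their laxity, a device also used in [7].

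### E. Organization

Sections II and III give the model and the criterion. Section IV treats general index policies, and Section V treats the policies of [1]. Section VI discusses the scope of the results, and Section VII concludes. The longer proofs are in the appendices.

*Notation:* $x^+=\max(x,0)$. Intervals are sets of consecutive slots, and $|I|$ is the number of slots in $I$.

## II. System Model

### A. Task and Computation Model

We use the dynamics of [1]. In each slot $t=0,1,\dots$, the BS selects $M$ of the $N$ users. Selecting an idle user has no effect. A user holds at most one task and keeps it until its deadline. The slots from arrival through deadline form the task's *window*.

The state of a task is $(\tau,b)$, where $\tau$ counts the remaining slots, including the current one, and $b$ counts the unfinished subtasks. An idle user has state $(0,0)$. User $i$ has an integer speedup $k_i\ge2$, and its task evolves as

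$$
(\tau,b)\mapsto
\begin{cases}
(\tau-1,(b-k_i)^+), & \text{if selected};\\
(\tau-1,(b-1)^+), & \text{if passed over}.
\end{cases}
\tag{1}
$$

The task is *completed* if no subtask remains after its last slot, and is *missed* otherwise. As in [1], local computation alone is insufficient, so $b>\tau$ on arrival.

In the reward of [1], offloading with $b>0$ saves energy $E_i$, which we take to be constant for each user. Leaving $x$ subtasks unfinished costs $\alpha x^2$, and the discount factor is $\beta\in(0,1]$.

### B. Demand and Laxity

Define the *demand* and the *laxity* of a task by

$$
n=\left\lceil\frac{(b-\tau)^+}{k_i-1}\right\rceil,\qquad \ell=\tau-n.
\tag{2}
$$

A task is *pending* if $n\ge1$. By (1), selecting a pending task lowers $n$ by one and preserves $\ell$. Passing it over preserves $n$ and lowers $\ell$ by one. A task that is not pending will be completed without further help.

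We write $r_j$, $p_j$ and $\lambda_j$ for the arrival slot, initial demand and initial laxity of task $j$. The task is completed exactly when it is passed over at most $\lambda_j$ times while pending.

In our constructions, a task with window length $\tau$ and demand $p$ arrives with $b=\tau+(k_i-1)p$. For $p=1$ we call it a *unit task*. A unit task keeps $b=\tau+k_i-1$ until it is first selected.

## III. Server Requirement Formulation

An *instance* is a finite set of tasks, assigned to users so that the windows of each user are disjoint. It is *$m$-feasible* if some schedule that selects at most $m$ users per slot completes every task.

**Definition 1 (Safety).** A policy with $M$ servers is *$(m,T)$-safe* if it completes every task of every $m$-feasible instance whose windows have length at most $T$.

**Definition 2 (Index policy).** In slot $t$, user $i$ reports a real number $\omega_i(t,\tau,b,H)$, where $H$ is the set of slots in which its current task has been selected. The BS selects the $M$ largest reports and breaks ties by user number. The functions $\omega_i$ may depend on $N$, $M$, $m$, $T$ and all user parameters.

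We always compare reports with this tie-breaking included, so reports of different users are never equal.

**Definition 3.** An index policy is *work-conserving* if every user with a pending task outranks every user without one. It is *monotone* if $\omega_i$ depends only on $(\tau,b)$ and does not decrease along any transition (1) between two pending states of nonnegative laxity.

EDF, LST and the WI policy are monotone. A work-conserving policy may still give its spare servers to other tasks in order to save energy.

## IV. The Server Requirement of Index Policies

### A. A Least-Laxity Index

Fix an increasing function $\phi:\mathbb R\to(0,1)$. The *least-laxity (LL) policy* uses the index

$$
\omega_i(\tau,b)=
\begin{cases}
T-\tau+\left\lceil\dfrac{b-\tau}{k_i-1}\right\rceil, & \text{if } b>\tau;\\[2mm]
\phi(E_i), & \text{if } 1\le b\le\tau;\\
\phi(0), & \text{if } b=0.
\end{cases}
\tag{3}
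$$

The first case equals $T-\ell\ge1$. The policy thus runs LLF on the pending tasks and assigns any remaining servers by energy saving. It is monotone and work-conserving.

**Theorem 1.** *Consider an $m$-feasible instance with windows of length at most $T$, and let $\Delta=\max_jp_j/\min_jp_j$. For every integer $R\ge2$, the LL policy completes all tasks if*

$$
M\ge(m-1)\lceil\log_R\Delta\rceil+(2R+9)m.
\tag{4}
$$

*Proof.* See Appendix A. ∎

The proof shows that at most $m-1$ pending tasks of comparable initial laxity can have spent more than half of it. Otherwise these tasks would occupy the offline servers almost completely, leaving no room for the work that delayed them.

### B. Lower Bounds

Write $m=m_0+m_1$ with positive integers $m_0$ and $m_1$, and set

$$
A=\lceil M/m_0\rceil,\qquad L=A(2A+1).
\tag{5}
$$

Both lower bounds require, for the stated values of $R$ and $J$, that

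$$
T\ge LR^J\qquad\text{and}\qquad N\ge3ML^2+m_1J.
\tag{6}
$$

They hold for arbitrary speedups $k_i\ge2$ and arbitrary energy savings.

**Theorem 2.** *Let $R=A+3$ and $J=\lceil M/m_1\rceil$. Under (6), no monotone index policy with $M$ servers is $(m,T)$-safe.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $g\ge2$ be an integer, $R=g(AL+1)$ and $J=\left\lceil\frac{gM}{(g-1)m_1}\right\rceil$. Under (6), no work-conserving index policy with $M$ servers is $(m,T)$-safe.*

*Proof.* See Appendix C. ∎

The proofs rest on three observations.

- A waiting unit task looks the same as a new one. The adversary can therefore release unit tasks directly in the state that the index favors most among a suitable range of states.
- A long task of small relative laxity must usually outrank these unit tasks, since it would otherwise run out of laxity.
- If $M$ long tasks do so at the same time, they shut out a large batch of unit tasks until it is too late.

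A monotone index keeps a long task high once it has become high. For a general index, we release the unit tasks at random times and choose their number so that the long tasks do not affect one another. Averaging then gives an interval in which $M$ long tasks are high together.

**Remark 1.** Suppose the users draw random numbers independently of the instance, and each realization gives a work-conserving index policy. The proof of Theorem 3 draws its instances from a finite set, so one of them causes a miss with positive probability. Such randomization therefore cannot provide safety with probability one.

### C. Matching the Bounds

**Corollary 1.** *For every $\epsilon>0$ there is $T_0$ such that the following hold for all $T\ge T_0$ and all $m\ge2$.*

1. *The LL policy is $(m,T)$-safe if $M\ge(1+\epsilon)\Lambda$.*
2. *If $N\ge m\ln^5T$ and $M\le(1-\epsilon)\Lambda$, no monotone index policy is $(m,T)$-safe.*
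3. *If $N\ge m\ln^5T$ and $M\le(1/3-\epsilon)\Lambda$, no work-conserving index policy is $(m,T)$-safe.*

*Proof.* All estimates below are uniform in $m$. For the first claim, use $\Delta\le T$ and $R=\lceil\ln T/(\ln\ln T)^2\rceil$ in (4). The first term is at most $(1+o(1))\Lambda$. The second is $o(\Lambda)$ because $m\le2(m-1)$.

For the other claims, take $g=\lceil\ln\ln T\rceil$ and $m_0=\lceil m/g\rceil$. Then $m_1\ge(1-1/g)(m-1)>0$. Since $M\le\Lambda$, we have $A=O(\ln T)$ and $L=O(\ln^2T)$. Hence

$$
\ln R\le(c+o(1))\ln\ln T,\qquad J\le(1+o(1))\frac{M}{m-1}+1,
$$

with $c=1$ in Theorem 2 and $c=3$ in Theorem 3. If $M\le(1/c-\epsilon)\Lambda$, then $\ln(LR^J)\le(1-c\epsilon+o(1))\ln T$. Also $3ML^2+m_1J=o(m\ln^5T)$. So (6) holds for large $T$. ∎

## V. The WI Policy and the STLW Rule

In this section all users have the same speedup $k\ge2$.

### A. The WI Policy

We use three properties of the index in [1, Theorem 2]. It equals $0$ if $b=0$. It equals $E_i$ if $1\le b\le k(\tau-1)+1$. It is at least $E_i$ for larger $b$.

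**Proposition 1.** *Let $\alpha\ge0$ and $\beta\in(0,1]$. If all $E_i$ are positive and $M\ge2mT$, the WI policy is $(m,T)$-safe. If $M<m\lfloor T/k\rfloor$, there are $2M+1$ users with positive energy savings for which it is not.*

*Proof.* The windows containing a given slot lie in an interval of fewer than $2T$ slots, and each task needs a selection. An $m$-feasible instance thus has fewer than $2mT$ tasks present at once. With $M\ge2mT$, every user with $b>0$ is always selected.

Now let $w=\lfloor T/k\rfloor$ and $M<mw$. In slot $0$, give unit tasks of window length $T$ to $M$ users with $E_i=2$. Give unit tasks of window length $w$ to $M+1$ users with $E_i=1$. With $m$ servers, the second group fits in the first $w$ slots and the first group in the next $w$.

Under the WI policy, the first group has $b>0$ throughout the first $w$ slots and reports at least $2$. An unselected task of the second group reports $1$ while $\tau\ge2$, because $\tau+k-1\le k(\tau-1)+1$. All $M+1$ of these tasks therefore wait until their last slot, and one is missed. ∎

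For example, with $T=1000$ and $k=2$, the WI policy needs at least $500m$ servers. Theorem 1 with $R=3$ shows that $22m$ suffice for the LL policy.

### B. The STLW Rule

The slack time in [1] is $\tau-b/k$. Among users with $b>0$, one user *dominates* another if its slack time and its workload $b$ are both no larger, and one of them is smaller. A schedule *obeys the STLW rule* if, whenever it selects a user, it also selects all users that dominate it.

By LST we mean the policy that ranks the users with $b>0$ first, in order of increasing slack time, with ties going to smaller $b$. It obeys the rule.

**Theorem 4.**

1. *Let $T\ge k+1$ and $M\le\dfrac{mT}{3(2k+1)\log_2T}$. There is an $m$-feasible instance, with windows of length at most $T$, on which every $M$-server schedule obeying the STLW rule misses at least $(k+1)M$ tasks. It consists of at most $mT$ unit tasks, all arriving in slot $0$ at distinct users.*
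2. *If $T$ exceeds an absolute constant and $M>18mT/\ln T$, then LST is $(m,T)$-safe.*

*Proof.* See Appendix D. ∎

The loss comes from local computation. A task that no longer needs a server can still have little slack and little workload. The rule then places it ahead of tasks that do need one.

**Remark 2.** The instance in part 1 is an initial state of the Markov model of [1], with no further arrivals. Take $M\ge m$, which is possible for large $T$. Then some policy pays no penalty, whereas every policy obeying the rule pays at least $\alpha\beta^T$. The energy terms are bounded independently of $\alpha$. For large $\alpha$, every policy obeying the rule is therefore strictly suboptimal. Theorem 3 of [1], whose proof asserts that an arbitrary policy can be made to obey the rule without losing reward, does not hold in that generality.

## VI. Discussion

Our criterion is a worst case over arrival sequences, and the gaps appear when deadlines span many slots. The bounds do not conflict with the simulations in [1], which use random arrivals and windows of at most ten slots.

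The lower bounds come from the BS doing nothing but sorting the reports. A BS that receives the task states, as it does for the STLW-WI policy of [1], can instead run the algorithm of [9], [10] on the demands (2). Its requirement is then independent of $T$.

For work-conserving indices that are not monotone, the leading constant remains between $1/3$ and $1$. Theorems 2 and 3 also leave three extensions open:

- indices that are neither monotone nor work-conserving;
- indices that remember how long a never-selected task has waited;
- randomized indices that may fail with small probability.

## VII. Conclusions

We determined how many servers monotone and work-conserving index policies need to meet all deadlines in the offloading model of [1]. For $m\ge2$ and sufficiently many users, the answer is $\Theta(m\log T/\log\log T)$ for both classes, with an exact leading constant for monotone indices. A closed-form laxity index attains it with the same communication as the WI policy. For a fixed common speedup, the WI policy and every policy obeying the STLW rule need a number of servers that is at least nearly linear in $T$.

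## Appendix A: Proof of Theorem 1

Fix a *reference schedule* on $m$ servers that selects each task $j$ exactly $p_j$ times. It passes over $j$ in exactly $\lambda_j$ slots of its window.

Let $w_j(t)$ count the slots before $t$ in which the LL policy passed over $j$ while it was pending. A pending task then has laxity $\lambda_j-w_j(t)$. Call $j$ *depleted* at $t$ if it is pending and $w_j(t)>\lambda_j/2$. Put

$$Z=(m-1)\lceil\log_R\Delta\rceil+4m,$$

so that $M-Z-m\ge2(R+2)m$ by (4). We prove by induction on $t$ that

- (a) $w_j(t)\le\lambda_j$ for every task $j$;
- (b) at most $Z$ tasks are depleted at $t$.

Statement (a) for all $t$ gives the theorem. Both statements are trivial at $t=0$. Assume that they hold at all slots before $t$.

**1) Proof of (a).** A pending task with zero laxity at $t-1$ is either depleted or has $\lambda_j=0$. The reference schedule selects every task of the second kind in that slot. Hence at most $Z+m\le M$ pending tasks have zero laxity. No laxity is negative, so the LL policy selects all of them.

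**2) A charging bound.** Let $j$ be depleted at $t$, let $I=\{r_j,\dots,t-1\}$, and let $G$ be any set of at most $m$ tasks. We claim that

$$
\text{in } I\text{, the reference schedule makes more than } Rm\lambda_j \text{ selections of tasks outside } G.
\tag{7}
$$

Task $j$ was passed over in more than $\lambda_j/2$ slots of $I$. In each such slot $s$, the LL policy selected $M$ pending tasks of laxity at most $\lambda_j$. By (b), at least $M-Z-m$ of them were neither depleted at $s$ nor in $G$. This gives more than $(R+2)m\lambda_j$ selections.

Suppose one of them is the $q$-th selection of task $v$, made in slot $s$. Then $q\le p_v$ and $s=r_v+q-1+w_v(s)$. Since $v$ is not depleted at $s$,

$$w_v(s)\le\lambda_v-w_v(s)\le\lambda_j.$$

The reference schedule makes its $q$-th selection of $v$ between slots $r_v+q-1$ and $r_v+q-1+\lambda_v$. That selection is therefore within $\lambda_j$ slots of $s$. Distinct pairs $(v,q)$ give distinct reference selections, and at most $2m\lambda_j$ of these lie outside $I$. This proves (7).

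**3) Proof of (b).** Let $p_{\min}$ and $p_{\max}$ be the smallest and largest initial demands. If $j$ is depleted at $t$, then (7) gives $|I|>R\lambda_j\ge2\lambda_j$. Since $|I|<p_j+\lambda_j$, we obtain $\lambda_j<p_{\max}$.

First consider the tasks present at $t$ with $\lambda_j<p_{\min}$. The window of each contains an interval of $p_{\min}+\lambda_j<2p_{\min}$ slots that includes $t$. The reference schedule selects the task at least $p_{\min}$ times in this interval. All these intervals lie in a common interval of $4p_{\min}$ slots, so there are at most $4m$ such tasks.

Every other depleted task has $\lambda_j$ in one of the ranges

$$[\,p_{\min}R^h,\;p_{\min}R^{h+1}),\qquad 0\le h<\lceil\log_R\Delta\rceil.$$

Suppose one range contains the initial laxities of $m$ depleted tasks. Let $G$ be the set of these tasks, and let $j$ be the last of them to arrive. Every window in $G$ contains $I$, so the reference schedule selects each $v\in G$ at least $|I|-\lambda_v$ times in $I$. This leaves at most $\sum_{v\in G}\lambda_v<Rm\lambda_j$ selections for other tasks, contradicting (7). Each range therefore contributes at most $m-1$ tasks, and (b) follows. ∎

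## Appendix B: Proof of Theorem 2

The first part of this appendix applies to every index policy and is used again in Appendix C.

### 1) Thresholds, bursts and the final batch

Starting from slot $0$, divide time into *frames* of $A$ slots and into *blocks* of $L$ slots. A block consists of $2A+1$ frames. Reserve a *pool* of $3ML^2$ users. For each pool user, define

$$f_i(t)=\max_{2A\le\tau\le L}\omega_i(t,\tau,\tau+k_i-1,\emptyset).$$

Let $P_t$ consist of the $ML$ pool users with the largest $f_i(t)$, and let $\theta_t$ be the smallest of their values. These objects depend only on the policy. A user outside the pool is *high* in slot $t$ if its report is above $\theta_t$, and *low* if it is below.

A *burst* of size $x\le M$ in slot $t$ gives unit tasks to $x$ idle users of $P_t$. Each receives the window length that attains its $f_i(t)$, and so reports at least $\theta_t$. There are always enough idle users, because bursts in the preceding $L-1$ slots occupy at most $M(L-1)$ users.

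**Lemma 1.** *Fix a block $W$. Consider an $m_1$-feasible set of tasks at users outside the pool, together with at most one burst in each frame before $W$. One can add a batch of $2AM$ unit tasks with window $W$ such that the following hold.*

1. *The resulting instance is $m$-feasible.*
2. *In each of the first $L-2A+1$ slots $t$ of $W$, every batch task not yet selected reports less than $\theta_t$.*

*If at least $M$ users are high in each of these slots, the policy misses a task.*

*Proof.* Exclude the users of $P_t$ for all $t$ in $W$ and in the preceding block. At least $ML^2\ge2AM$ pool users remain, and none of them holds a burst task during $W$. Give the batch to $2AM$ of them.

In the first $L-2A+1$ slots of $W$, an unselected batch task has $2A\le\tau\le L$, $b=\tau+k_i-1$ and $H=\emptyset$. Its report is therefore at most $f_i(t)<\theta_t$.

For feasibility, use $m_1$ servers for the tasks outside the pool. The other $m_0$ servers can make $m_0A\ge M$ selections per frame. Serve each burst in the frame after its arrival, which lies inside all of its windows. Serve the batch in the last $2A$ frames of $W$.

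Finally, if $M$ users are high in each of the stated slots, no batch task is selected there. The remaining $2A-1$ slots cannot serve $2AM$ tasks. ∎

### 2) Nested long tasks

Let $W_J=\{0,\dots,LR^J-1\}$. For $h=J,\dots,1$, split $W_h$ into $R=A+3$ equal intervals, and let $W_{h-1}$ be the second to last. Then $W=W_0$ is a block.

For each $h\in\{1,\dots,J\}$, create $m_1$ *level-$h$ tasks* with window $W_h$ and initial laxity $|W_{h-1}|$. Assign all these tasks to distinct users outside the pool. They are $m_1$-feasible, since the level-$h$ tasks can be served throughout $W_h\setminus W_{h-1}$. Add a burst of size $M$ in the first slot of every frame before $W$, and add the batch of Lemma 1. By (6), there are enough users and every window has length at most $T$.

Suppose a monotone policy completes every task. Then no laxity becomes negative. The threshold $\theta_t$ is constant, because the index does not depend on $t$.

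Consider a level-$h$ task and put $\lambda=|W_{h-1}|$. Its initial demand is $(A+2)\lambda$, so it is pending in every slot up to the end of $W_{h-1}$. Before $W_{h-1}$ begins, its window contains $(A+1)\lambda/A>\lambda$ bursts. It must be selected during one of them. At that time it is high, since otherwise the $M$ burst tasks would outrank it. By monotonicity it stays high throughout $W_{h-1}\supseteq W$.

Thus $m_1J\ge M$ users are high throughout $W$. By Lemma 1 a task is missed, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Suppose a work-conserving index policy is $(m,T)$-safe. Use the pool, thresholds, frames and blocks of Appendix B, and consider the horizon $\{0,\dots,LR^J-1\}$.

### 1) Candidates and virtual runs

Assign $m_1$ distinct users outside the pool to each level $h\in\{1,\dots,J\}$. For a level-$h$ user, partition the horizon into intervals of $LR^h$ slots. Each interval defines a *candidate*, namely a task at that user with this window and initial laxity $\lambda=LR^{h-1}$. Its initial demand is $(R-1)\lambda$.

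Let $\Phi$ contain one *marked* slot from each frame of the horizon. The *virtual run* of a candidate is defined while it is pending. The candidate is passed over in slot $t$ if $t\in\Phi$ and it is low, and it is selected otherwise. This run depends only on the candidate and on $\Phi$.

**Lemma 2.** *Fix $\Phi$, a slot $t_0\le LR^J$, and a set $C$ of at most $M$ candidates at distinct users. Release the tasks of $C$. In each marked slot $t<t_0$, release a burst of size $M-x_t$, where $x_t$ members of $C$ are pending and high at $t$ in their virtual runs. Release nothing else before $t_0$. Then, before $t_0$, every burst task is selected on arrival, and every member of $C$ follows its virtual run while pending.*

*Proof.* Use induction on the slot. Earlier burst tasks are no longer pending. In an unmarked slot, at most $M$ tasks are pending, and work conservation selects all of them. In a marked slot, exactly $M$ pending tasks report at least $\theta_t$, namely the burst tasks and the pending high members of $C$. They outrank the low members and, by work conservation, all other users. So exactly these $M$ tasks are selected. ∎

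Apply Lemma 2 to a single candidate, with $t_0=LR^J$. The instance is $m$-feasible by Lemma 1, applied to the block that starts at $t_0$ and with the batch omitted. Safety now implies that

$$
\text{for every }\Phi\text{, each candidate is passed over at most }\lambda\text{ times in its virtual run.}
\tag{8}
$$

### 2) A block in which many candidates stay high

Choose the marked slots independently and uniformly within their frames. Fix a candidate, and call the first $(R-1)\lambda$ slots of its window its *early part*. The early part is a union of blocks, and the candidate is pending throughout it.

Take a frame in the early part. Starting from the candidate's virtual state and history at the beginning of the frame, imagine selecting it in every slot of the frame. Call the frame *weak* if the candidate would be low in at least one of these slots.

Whether the frame is weak, and which is the first such slot, depend only on the marks in earlier frames. With conditional probability $1/A$, that slot is the marked one. The virtual run then selects the candidate in the preceding slots of the frame and passes it over in that slot. By (8),

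$$\mathbb E[\text{number of weak frames}]\le A\lambda.$$

Call a block *good* for the candidate if it lies in the early part and contains no weak frame. In every slot of a good block, the candidate is high and is selected in its virtual run. The window contains $R\lambda/L$ blocks, and the expected number that are not good is at most $A\lambda+\lambda/L$. The expected fraction that are not good is thus at most

$$\frac{AL+1}{R}=\frac1g.$$

For each of the $m_1J$ users, the candidate windows partition the horizon. A uniformly random block is therefore good, in expectation, for at least $(1-1/g)m_1J\ge M$ candidates. Fix $\Phi$, a block $W$, and a set $C$ of exactly $M$ candidates for which $W$ is good.

### 3) The failing instance

Let $W_h$ be the level-$h$ interval containing $W$, and let $W_0=W$. These intervals are nested. The members of $C$ belong to distinct users, and at most $m_1$ of them have any given level. Serving those of level $h$ throughout $W_h\setminus W_{h-1}$ shows that $C$ is $m_1$-feasible.

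Release $C$, the bursts of Lemma 2 with $t_0$ the first slot of $W$, and the batch of Lemma 1. This instance is $m$-feasible, and its windows have length at most $T$.

At the start of $W$, each member of $C$ has its virtual state and history. The only other pending tasks are the batch tasks. Now use induction over the first $L-2A+1$ slots of $W$. In each of them, the $M$ members of $C$ are high and every batch task reports less than $\theta_t$. The policy therefore selects exactly $C$, in agreement with the virtual runs. By Lemma 1 it misses a task, which contradicts safety. ∎

## Appendix D: Proof of Theorem 4

For a task with $b>0$, use the rescaled slack time

$$\sigma=\frac{k}{k-1}\left(\tau-\frac bk\right)=\tau-\frac{b-\tau}{k-1}.$$

As long as $b$ stays positive, a selection preserves $\sigma$ and passing over lowers it by one. A pending task has $\ell=\lfloor\sigma\rfloor$, and any other task has $\sigma\ge\tau$. A unit task that has been selected $z$ times satisfies

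$$
b=\tau-(k-1)(z-1),\qquad \sigma=\tau+z-1,
\tag{9}
$$

provided that this value of $b$ is positive.

### 1) Lower bound

Let $c=\lfloor\log_2(T/(k+1))\rfloor$ and $y_h=2^{c-h}$ for $0\le h\le c$. Define $D_0=k2^c$ and $D_h=D_{h-1}+y_h$ for $h\ge1$. *Family $h$* consists of $(2k+1)M$ unit tasks that arrive in slot $0$ with window length $D_h$.

All windows are short enough, since $D_c<(k+1)2^c\le T$. We also have $c+1\le\log_2T$ and $D_0>kT/(2k+2)\ge T/3$. The total number of tasks is therefore

$$(c+1)(2k+1)M\le mT/3\le mD_0.$$

So $m$ servers can serve all of them in the first $D_0$ slots.

Take any $M$-server schedule that obeys the rule. We show by induction that no task of family $h$ is selected while its remaining time exceeds $ky_h$. This is trivial for $h=0$.

Let $h\ge1$ and $y=y_h$. By the induction hypothesis, family $h-1$ receives at most $Mky_{h-1}=2kMy$ selections. Hence at least $M$ of its tasks are selected at most $y$ times in total.

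Consider the first slot in which a task of family $h$ is selected, and suppose that its remaining time is $\tau'>ky$. It has $b=\tau'+k-1$ and $\sigma=\tau'-1$. Family $h-1$ has remaining time $\tau=\tau'-y>(k-1)y$. By (9), each of the $M$ tasks just identified satisfies

$$0<b\le\tau+k-1<\tau'+k-1,\qquad \sigma\le\tau+y-1=\tau'-1.$$

All of them dominate the selected task. The rule would then require $M+1$ selections, which is impossible. This completes the induction.

Since $y_c=1$, family $c$ receives at most $kM$ selections. At least $(k+1)M$ of its tasks are missed.

### 2) Upper bound

Suppose LST misses a task of an $m$-feasible instance. Let $t^*$ be the first slot in which it passes over a pending task of zero laxity. In that slot, at least $M+1$ tasks have $b>0$ and $\sigma<1$. All of them are pending with zero laxity.

Put $q=\lceil T^{1/3}\rceil+1$. By feasibility, at most $2mT/q$ tasks present at $t^*$ have initial demand above $q$. Likewise, at most $2m(q^2+q)$ of them have window length at most $q^2+q$. The sum of these bounds is $O(mT^{2/3})$, which is less than $M$ for large $T$. So some zero-laxity task $j$ has $p_j\le q$ and window length above $q^2+q$. At $t^*$ it has $\tau=n\le q$, and hence it arrived more than $q^2$ slots earlier.

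For $1\le s\le q^2$, task $j$ is pending with $\sigma<s$ in slot $t^*-s+1$. It is selected in at most $q$ of these slots. In each of the others, LST selects $M$ tasks with $b>0$ and $\sigma<s$. Give each such selection the weight $1/s$. The total weight $S$ satisfies

$$
S\ge M\sum_{s=q+1}^{q^2}\frac1s\ge M\ln\frac{q^2+1}{q+1}\ge M\ln(q-1)\ge\frac M3\ln T.
\tag{10}
$$

For large $T$, the windows of the tasks involved lie in an interval of $q^2+2T\le3T$ slots. Their total initial demand is thus at most $3mT$, and so is their number. Selections of pending tasks therefore contribute at most $3mT$ to $S$.

Now suppose a task receives $z\ge1$ weighted selections while it is not pending. At the first of them $\sigma-\tau\ge0$. This difference never decreases, and it grows by one with each selection that leaves $b>0$. At the last of them we thus have $s>\sigma\ge\tau+z-1\ge z$. The earlier ones have larger $s$, so all $z$ together weigh less than one.

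Hence $S\le6mT$. Together with (10), this gives $M\le18mT/\ln T$, a contradiction. ∎

## References

[1] Y. Xu, P. Cheng, Z. Chen, M. Ding, B. Vucetic, and Y. Li, "Task offloading for large-scale asynchronous mobile edge computing: An index policy approach," *IEEE Trans. Signal Process.*, vol. 69, 2021. Full version: arXiv:2012.08718.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] Z. Yu, Y. Xu, and L. Tong, "Deadline scheduling as restless bandits," *IEEE Trans. Autom. Control*, vol. 63, no. 8, 2018. arXiv:1610.00399.

[4] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, no. 2, 2002. Preliminary version in *Proc. ACM STOC*, 1997.

[5] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Trans. Softw. Eng.*, vol. 15, no. 12, 1989.

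[6] L. Chen, N. Megow, and K. Schewior, "New results on online resource minimization," arXiv:1407.7998, 2014.

[7] L. Chen, N. Megow, and K. Schewior, "An $O(\log m)$-competitive algorithm for online machine minimization," *SIAM J. Comput.*, vol. 47, no. 6, pp. 2057–2077, 2018.

[8] Y. Azar and S. Cohen, "An improved algorithm for online machine minimization," *Oper. Res. Lett.*, vol. 46, no. 1, 2018.

[9] S. Im, B. Moseley, K. Pruhs, and C. Stein, "An $O(\log\log m)$-competitive algorithm for online machine minimization," in *Proc. IEEE RTSS*, 2017. arXiv:1708.09046.

[10] G. A. Bidlingmaier, "Minimum-energy scheduling with wake-up costs: Online equivalence and offline complexity," arXiv:2612.08972, 2026.
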